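# Random Knapsack by a Telescoping Sum

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Beier and Vöcking that random knapsack instances can be solved exactly in expected polynomial time. Suppose the weights of $n$ items are fixed and the profits are independent, non-negative random variables with densities at most $\phi$ and means at most $\mu$. We show that the expected number of dominating (Pareto-optimal) sets is at most $1+n+\phi\mu n(n-1)$. Hence the Nemhauser/Ullmann algorithm takes expected time $O(\phi\mu n^3)$ in the unit-cost model. These orders of magnitude are known, and our contribution is the proof. It consists of one two-sided inequality and one telescoping sum, with no discretization, passage to a limit, or truncation of tails. The same argument applies to independent integer profits with bounded point probabilities and finite means.

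**Keywords**

knapsack problem, Pareto-optimal solutions, smoothed analysis

## 1 Introduction

An instance of the 0/1 knapsack problem consists of $n$ items with weights $w_1,\dots,w_n\ge 0$ and profits $p_1,\dots,p_n$, together with a non-negative capacity. For $S\subseteq[n]=\{1,\dots,n\}$, write $w(S)=\sum_{i\in S}w_i$ and $p(S)=\sum_{i\in S}p_i$. The task is to maximize $p(S)$ over the sets whose weight is within the capacity. The problem is NP-hard, yet random instances tend to be easy.

Beier and Vöcking [3] explained this by counting Pareto-optimal sets. In their model an adversary fixes the weights, and the profits are then drawn independently from possibly different distributions on $\mathbb{R}_{\ge0}$, with densities at most $\phi$ and means at most $\mu$. Their main theorem [3, Theorem 8] bounds the expected number of Pareto-optimal sets by $O(\phi\mu n^4)$. Its proof first treats long-tailed distributions, and then reduces the general case to these by conditioning and by modifying the tails.

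Beier, Röglin and Vöcking [2] simplified the analysis and made the bound quadratic in $n$; see also the journal version with Rösner [1]. Theirs is the simplest earlier proof that we know. Röglin [10] presents it for random weights drawn from subintervals of $[0,1]$, and Feige [4] simplifies that presentation for a less general statement. In the form given in [10], the proof has four parts. The range of the random objective is cut into cells of length $\varepsilon$. A union bound over all pairs of solutions shows that two of them rarely share a cell. The main lemma bounds by $n\phi\varepsilon$ the probability that a cell contains a Pareto-optimal solution, using a winner, a loser and a gap variable attached to the cell. Finally, $\varepsilon$ is sent to zero. Unbounded distributions need a further argument, as there are then infinitely many cells.

Our proof works on the axis of the *fixed* objective instead. There the Pareto curve can jump only at finitely many points, all known in advance. We take a union bound over these points. It can have exponentially many terms, but they telescope.

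### 1.1 The Nemhauser/Ullmann algorithm

We say that $S$ *dominates* $T$ if $w(S)\le w(T)$ and $p(S)\ge p(T)$, with at least one inequality strict. Following [3], we call a set *dominating* if no set dominates it. Let $q$ be the number of dominating sets, where sets of equal weight and equal profit are counted once. For independent profits with densities, such ties have probability zero.

Let $0=c_0<c_1<\dots<c_m$ be the distinct weights of subsets of $[n]$, and define
$$f(c)=\max\{p(S): w(S)\le c\}\qquad(c\ge0).$$
Call $t\in[m]$ a *step* if $f(c_t)>f(c_{t-1})$. A set of weight $c_t$ is dominating exactly when its profit is $f(c_t)$ and no lighter set reaches that profit. Therefore
$$q=1+\text{number of steps}.\tag{1}$$

The following algorithm of Nemhauser and Ullmann [9] turns bounds on $q$ into bounds on running time. As in [3], additions and comparisons have unit cost.

**Lemma 1.** *Let $q_k$ be the number of dominating sets for the first $k$ items. An optimal knapsack filling can be computed in time $O(q_0+\dots+q_n)$.*

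*Proof.* Let $L_k$ list the weight–profit pairs of these sets by increasing weight, so that $L_0$ consists of $(0,0)$. Every subset of $[k]$ has the form $T$ or $T\cup\{k\}$ with $T\subseteq[k-1]$, and some entry of $L_{k-1}$ is at least as good as $T$ in both coordinates. So $L_k$ consists of the undominated pairs among $L_{k-1}$ and its translate by $(w_k,p_k)$. Merge these two lists, putting the larger profit first when weights agree, and keep an entry only if its profit exceeds all earlier ones. This takes time $O(q_{k-1})$. The last entry of $L_n$ within the capacity is optimal, and back pointers recover its items. □

### 1.2 Our contribution

All bounds below assume fixed weights and independent profits. Their proofs use no result from the literature.

- *General distributions:* For non-negative profits with densities at most $\phi$ and means at most $\mu$, we prove $\mathbf{E}[q]\le 1+n+\phi\mu n(n-1)=O(\phi\mu n^2)$. This implies the main theorem of [3] in full. See Section 2.1.

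- *Uniform and long-tailed distributions:* The upper bounds of [3] for these continuous distributions, which have separate proofs there, follow by substituting parameters. See Section 2.2.

- *Discrete distributions:* For non-negative integer profits, the bound $1+n+\phi\mu n(n-1)$ holds with $\phi$ replaced by the largest point probability. See Section 3.

- *General binary problems:* The analysis in [2] is not restricted to the knapsack problem. In Section 4 we show that, for profits with bounded densities and finite absolute means, our proof also handles arbitrary set families and weight functions, at the cost of a factor of two.

Several ingredients are borrowed. Ordering all subsets by weight and summing the increments of the best profit is the starting point of [3]. Fixing all random numbers but one goes back to the isolating lemma of Mulmuley, Vazirani and Vazirani [8]. Doing so for an item that distinguishes two consecutive Pareto optima is the idea behind [2], as Moitra and O'Donnell [7, Section 2.3] explain. Estimates in a similar spirit, on how often a perturbed optimum changes, appear in online learning [5] and in parameter tuning [11].

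The observation that we have not found in earlier proofs is this. An item can enter the optimal solution at a given capacity only if its profit lies in an interval *whose length is an increment of the optimal profit of the other items*. This observation replaces the cells, the collision estimate, the gap variable and the limit.

**Random weights and adversarial profits.** We recall a symmetry from [3]. Suppose weights and profits are non-negative. Then $S$ dominates $T$ if and only if $[n]\setminus S$ dominates $[n]\setminus T$ in the instance with weights and profits exchanged. The two instances thus have the same $q$, and likewise the same $q_k$. Our knapsack bounds therefore also hold for fixed non-negative profits and independent non-negative weights, with the assumptions on the distributions placed on the weights.

## 2 General distributions

We allow negative profits, since this costs nothing and covers Gaussian perturbations directly. Write $x^+=\max\{x,0\}$. Sums over $i\ne j$ range over ordered pairs.

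### 2.1 Analysis

**Theorem 2.** *Fix arbitrary non-negative weights. Let the profits be independent, and suppose that $p_i$ has a density bounded by $\phi_i$ and satisfies $\mathbf{E}[p_i^+]\le\mu_i$. Then*
$$\mathbf{E}[q]\;\le\;1+n+\sum_{i\ne j}\phi_i\mu_j .$$

*Proof.* For $c\ge0$, let
$$g_i(c)=\max\{p(S): i\notin S,\ w(S)\le c\}$$
be the optimal profit without item $i$. This function is non-decreasing and does not depend on $p_i$. At most $n$ steps $t$ satisfy $c_t\in\{w_1,\dots,w_n\}$. The other steps are covered by the following deterministic statement.

**Lemma 3.** *If $t$ is a step and $c_t\notin\{w_1,\dots,w_n\}$, then some item $i$ with $w_i\le c_{t-1}$ satisfies*
$$p_i+g_i(c_{t-1}-w_i)\;\le\; g_i(c_{t-1})\;<\;p_i+g_i(c_t-w_i).\tag{2}$$

*Proof.* Let $R$ and $S$ be optimal for the capacities $c_{t-1}$ and $c_t$, respectively. Since $p(S)>f(c_{t-1})$, we have $w(S)>c_{t-1}\ge w(R)$. So there is an item $i\in S\setminus R$. Its weight is at most $c_t$, differs from $c_t$, and is one of $c_0,\dots,c_m$. Hence $w_i\le c_{t-1}$.

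As $i\notin R$, the middle term of (2) equals $f(c_{t-1})$. The left term is the profit of a set of weight at most $c_{t-1}$, so it is at most $f(c_{t-1})$. The right term is at least $p_i+p(S\setminus\{i\})=p(S)>f(c_{t-1})$. □

Fix any $i\in[n]$ and $t\in[m]$ with $w_i\le c_{t-1}$. The numbers $c_{t-1}$ and $c_t$ are not random. Once all profits except $p_i$ are given, (2) says that $p_i$ lies in a fixed half-open interval of length
$$\Delta_{i,t}=g_i(c_t-w_i)-g_i(c_{t-1}-w_i).$$
By independence, (2) has probability at most $\phi_i\,\mathbf{E}[\Delta_{i,t}]$. For each $i$, these lengths telescope:
$$\sum_{t:\ c_{t-1}\ge w_i}\Delta_{i,t}\;=\;g_i(c_m-w_i)-g_i(0)\;\le\;\sum_{j:\ j\ne i}p_j^+ .$$
Now (1) and Lemma 3 give
$$\mathbf{E}[q]\;\le\;1+n+\sum_{i=1}^n\ \sum_{t:\ c_{t-1}\ge w_i}\phi_i\,\mathbf{E}[\Delta_{i,t}]\;\le\;1+n+\sum_{i\ne j}\phi_i\mu_j .\qquad\square$$

### 2.2 Applications

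The first consequence is the main theorem of [3], with $n^2$ in place of $n^4$.

**Corollary 4.** *Fix non-negative weights. If the profits are independent and non-negative, with densities at most $\phi$ and means at most $\mu$, then*
$$\mathbf{E}[q]\le1+n+\phi\mu n(n-1)=O(\phi\mu n^2),$$
*and the Nemhauser/Ullmann algorithm has expected running time $O(\phi\mu n^3)$.*

*Proof.* The inequality is Theorem 2. The term $1+n$ is absorbed because
$$\mu\ge\int_0^\infty\mathbf{Pr}[p_1>x]\,dx\ge\int_0^{1/\phi}(1-\phi x)\,dx=\frac1{2\phi}.\tag{3}$$
For the running time, apply the bound to each $q_k$ in Lemma 1. □

For profits uniform on $[0,1]$ we obtain $\mathbf{E}[q]\le1+n(n+1)/2$. The exponent of $n$ is optimal, since for this distribution suitable weights give $\mathbf{E}[q]=\Omega(n^2)$ [3, Theorem 7]. For arbitrary densities on $[0,1]$ bounded by $\phi$, we have $\phi\ge1$ and may take $\mu=1$. This gives the bound $\phi n^2+1$ of [10].

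A distribution on $\mathbb{R}_{\ge0}$ with density $h$ and tail $T(x)=\int_x^\infty h$ is *long-tailed with parameter $\alpha$* if $-(\ln T)'\le\alpha$, that is, if $h\le\alpha T$. The next statement is [3, Theorem 4], with the same constants.

**Corollary 5.** *Fix non-negative weights. If the profits are independent and $p_i$ is long-tailed with parameter $\alpha_i$ and finite mean $\mu_i$, then $\mathbf{E}[q]\le1+\bigl(\sum_i\alpha_i\bigr)\bigl(\sum_j\mu_j\bigr)$.*

*Proof.* Since $h_i\le\alpha_iT_i\le\alpha_i$, Theorem 2 applies with $\phi_i=\alpha_i$. Integrating $h_i\le\alpha_iT_i$ gives $1\le\alpha_i\mu_i$, so the term $n$ is at most $\sum_i\alpha_i\mu_i$. □

Finally, suppose that adversarial profits in $[0,1]$ receive independent centered Gaussian noise of standard deviation $\sigma>0$, as in the smoothed analysis of Spielman and Teng [12]. Theorem 2 applies with $\phi_i=1/\sigma$ and $\mu_i=1+\sigma$, and gives $\mathbf{E}[q]=O(n^2+n^2/\sigma)$.

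## 3 Discrete distributions

Lemma 3 makes no assumption about ties, and densities were used only to bound the probability of an interval. Integer profits therefore need no new argument.

**Theorem 6.** *Fix non-negative weights. Let the profits be independent non-negative integers with $\mathbf{E}[p_i]\le\mu$ and $\mathbf{Pr}[p_i=x]\le\pi$ for all $i$ and $x$. Then*
$$\mathbf{E}[q]\;\le\;1+\min\{\,n+\pi\mu n(n-1),\ \mu n\,\}.$$

*Proof.* The half-open interval defined by (2) now has integer endpoints, so it contains exactly $\Delta_{i,t}$ integers. Thus (2) has probability at most $\pi\,\mathbf{E}[\Delta_{i,t}]$, and the proof of Theorem 2 gives the first bound. For the second, note that $f$ takes integer values between $0$ and $p([n])$, so there are at most $p([n])$ steps. □

Suppose the profits are positive integers, as in [3, Theorem 12]. Then $\mu\ge1$. Also $\pi\mu\ge\frac12$, by (3) applied to $p_1-U$ with $U$ independent and uniform on $[0,1]$. Since $\min\{1,x\}\le2(1-e^{-x})$ for $x\ge0$, we obtain
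$$\mathbf{E}[q]=O\bigl(\mu n\min\{1,\pi n\}\bigr)=O\bigl(\mu n(1-e^{-\pi n})\bigr).$$
This implies the bound $O\bigl(\mu n^2(1-e^{-\pi n^2})\bigr)$ of that theorem.

## 4 General binary problems

Now let the solutions form an arbitrary non-empty family $\mathcal F$ of subsets of $[n]$, with an arbitrary weight function $w:\mathcal F\to\mathbb{R}$. Profits remain additive. Define $q$, $f$ and steps relative to $\mathcal F$, with $c_0<\dots<c_m$ the values of $w$. Equation (1) still holds. The only new feature is that an item may leave the optimal solution without another one entering.

**Theorem 7.** *Fix $\mathcal F$ and $w$. Let the profits be independent, and suppose that $p_i$ has a density bounded by $\phi_i$ and satisfies $\mathbf{E}[|p_i|]\le\mu_i$. Then $\mathbf{E}[q]\le1+n+2\sum_{i\ne j}\phi_i\mu_j$.*

*Proof.* Consider the sets $S\in\mathcal F$ of weight at most $c_t$. Let $a_{i,t}$ be the largest value of $p(S)$ among those avoiding $i$, and let $b_{i,t}$ be the largest value of $p(S\setminus\{i\})$ among those containing $i$. Where defined, both are non-decreasing in $t$ and do not depend on $p_i$. Let $t_i$ be the first index at which both are defined, if there is one. This index is not random, and at most $n$ steps are among the $t_i$.

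For any other step $t$, let $R$ and $S$ be optimal for $c_{t-1}$ and $c_t$. They differ in some item $i$, and so $t>t_i$. From $p(R)=f(c_{t-1})<p(S)$ we get
$$\begin{aligned}
p_i+b_{i,t-1}&\le a_{i,t-1}<p_i+b_{i,t}&&\text{if } i\in S\setminus R,\\
a_{i,t-1}&\le p_i+b_{i,t-1}<a_{i,t}&&\text{if } i\in R\setminus S.
\end{aligned}$$
For fixed $i$ and $t>t_i$, these two chains of inequalities have probabilities at most $\phi_i\,\mathbf{E}[b_{i,t}-b_{i,t-1}]$ and $\phi_i\,\mathbf{E}[a_{i,t}-a_{i,t-1}]$. Summed over $t>t_i$, each of the two differences telescopes to the difference between the profits of two subsets of $[n]\setminus\{i\}$. This is at most $\sum_{j:\,j\ne i}|p_j|$. Taking expectations and summing over $i$ gives the bound. □

For broader background on exact knapsack algorithms, see [6].
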